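\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SG}{\mathcal{S}_{\G}}
\newcommand{\fat}{\text{-dim}}
\newcommand{\Ndim}{\text{-N-dim}}
\newcommand{\Gdim}{\text{-G-dim}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sign}{sign}

\title{Structural Results at the Exact Scale for the\\
Margin Natarajan Dimension of Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural result bounds the capacity of a multi-category classifier by that
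of real-valued function classes. For the margin Natarajan dimension, the known
general results are either quadratic in the number $C$ of categories, or lower
the scale and add logarithmic factors. We ask whether any of these losses is
necessary, and reach two conclusions.
\begin{enumerate}
\item For a convex class, none is. Whatever the coupling between the outputs,
the margin Natarajan dimension at scale $\gamma$ is at most an absolute
constant times the fat-shattering dimension of the scores at the same scale.
In particular, it is at most a constant times the sum of the $C$ binary
dimensions.
\item Without convexity, no bound at the same scale exists.
\end{enumerate}
The proof combines a degree argument with Morse theory. It also shows that the
fat-shattering dimension of a sum of two convex classes satisfies Weyl's
inequality up to a constant factor, with no loss in the scale.
\end{abstract}

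\section{Introduction}

A guaranteed risk for a margin multi-category classifier should display the
right dependence on the sample size $m$, the number $C$ of categories and the
margin $\gamma$. The $\gamma$-$\Psi$-dimensions \citep{Gue07} were designed for
that purpose. \citet{Gue20} related them to metric entropies, through
\emph{combinatorial results}, and to the fat-shattering dimensions of the
component classes, through \emph{structural results}. One of his structural
results has an unusual feature. When the component functions lie in a ball
$\G_0$ of a Banach space, the margin Natarajan dimension is at most
$\binom{C}{2}$ times the fat-shattering dimension of $\G_0$ \emph{at the same
scale}, whatever the range of the functions. The known general bounds with a
better dependence on $C$ go through covering numbers and lose both properties.

This raises a question which does not seem to have been considered. At a fixed
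scale, does the margin Natarajan dimension add up over the pairs of categories,
or over the categories? We prove that it adds up over the categories, and that
convexity is the property responsible for this. The result follows from an
inequality which does not involve $C$ and covers every convex coupling between
the outputs.

Section~\ref{sec:framework} fixes the notation, and Section~\ref{sec:art}
reviews the existing bounds. The new structural results are stated in
Section~\ref{sec:main}, and their sharpness is examined in
Section~\ref{sec:sharp}. Section~\ref{sec:risk} derives a guaranteed risk, and
Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Margin Classifiers and Their Dimensions}
\label{sec:framework}

\subsection{Function Classes}

Write $[n]=\{1,\dots,n\}$. Let $\X$ be the description space, $C\geqslant3$ and
$\Z=\X\times[C]$. Let $\G$ be a class of functions
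$g=(g_k)_{1\leqslant k\leqslant C}$ from $\X$ into $[-M_\G,M_\G]^C$, with
component classes $\G_k=\{g_k:g\in\G\}$. We do not require $\G$ to be the
product of the $\G_k$.

\begin{definition}[Margin functions and score functions]
The class $\rho_\G$ of \emph{margin functions} consists of the functions on $\Z$
\[
\rho_g(x,k)=\tfrac12\Bigl(g_k(x)-\max_{l\neq k}g_l(x)\Bigr),\qquad g\in\G .
\]
The class $\SG$ of \emph{score functions} consists of the functions
$(x,k)\mapsto g_k(x)$, $g\in\G$.
\end{definition}

Treating the $C$ scores as one real-valued function is a known device in
covering number bounds \citep[see][]{Lei19}.

\subsection{Scale-sensitive Dimensions}

\begin{definition}[Fat-shattering dimension, \citealp{KS94}]
Let $\F\subset\R^\T$ and $\gamma>0$. Points $t_1,\dots,t_n$ are
\emph{$\gamma$-shattered} by $\F$ if there is $b\in\R^n$ such that, for every
$s\in\{-1,1\}^n$, some $f\in\F$ satisfies $s_i(f(t_i)-b_i)\geqslant\gamma$ for
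all $i$. The supremum of such $n$ is $\gamma\fat(\F)$.
\end{definition}

\begin{definition}[Margin Natarajan and Graph dimensions, \citealp{Gue07,Gue20}]
Distinct points $(x_i,y_i)\in\Z$, $i\in[n]$, are \emph{$\gamma$-N-shattered} by
$\rho_\G$ if there are $b\in\R_+^n$ and categories $c_i\neq y_i$ such that, for
every $s\in\{-1,1\}^n$, some $g\in\G$ satisfies
\begin{equation}\label{eq:N}
\rho_g(x_i,y_i)\geqslant\gamma+b_i\ \text{ if }s_i=1,\qquad
\rho_g(x_i,c_i)\geqslant\gamma-b_i\ \text{ if }s_i=-1 .
\end{equation}
The supremum of such $n$ is $\gamma\Ndim(\rho_\G)$. Replacing $\rho_g(x_i,c_i)$
with $\max_{c\neq y_i}\rho_g(x_i,c)$ defines $\gamma\Gdim(\rho_\G)$.
\end{definition}

Splitting a shattered subset of $\Z$ according to the category shows that
\begin{equation}\label{eq:split}
\gamma\fat(\SG)\leqslant\sum_{k=1}^C\gamma\fat(\G_k),
\end{equation}
with equality for a product class. A coupling between the outputs can make the
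left-hand side much smaller.

\section{Limits of the Existing Structural Results}
\label{sec:art}

\subsection{Known Bounds}

Suppose that every $\G_k$ is contained in a class $\G_0$, and write
$d(\epsilon)=\epsilon\fat(\G_0)$. The table lists bounds on
$\gamma\Ndim(\rho_\G)$, up to constant factors. Here $c>0$ is an absolute
constant and $\eta\in(0,\ln2)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Source & $\G_0$ & Bound\\
\hline
\citet{Gue20}, Lemma 10 & ball & $C^2\,d(\gamma)$\\
\citet{Gue20}, Lemma 9 & any &
$C\ln(C)\ln\bigl(\frac{2M_\G\ln C}{\gamma}\bigr)\,
d\bigl(\frac{c\gamma}{\ln C}\bigr)$\\
after \citet{AK24} & any &
$C\ln^{1+\eta}\bigl(\frac{CM_\G}{\gamma}\bigr)\,d(c\eta\gamma)$\\
Theorem~\ref{thm:main} below & convex & $C\,d(\gamma)$\\
\hline
\end{tabular}
\end{center}
The second and third lines bound larger dimensions of $\rho_\G$. The third
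comes from the proof of Theorem~2 of \citet{AK24}, which rests on the covering
numbers of \citet{RV06}. \citet{Mus20} obtained a decomposition of order
$C\ln^2C$. The recent covers of \citet{Aiy26} allow any scale below $\gamma$,
at the price of logarithmic factors, one of which diverges as the scale tends
to $\gamma$. See \citet{AHMW26} for uniform convergence at the optimal scale.

For the $C$-category support vector machine (SVM) with norm bound $\Lambda$ and
data radius $\Lambda_\X$, Lemma~11 of \citet{Gue20} gives the bound
$C(\Lambda\Lambda_\X/2\gamma)^2$. That article attributes the passage from
$C^2$ to $C$ to the coupling between the outputs.

\subsection{Discussion}

Without margins, the Natarajan dimension of a linear classifier is at most its
number of parameters \citep{DS14}, by linear algebra. We seek a scale-sensitive
counterpart of this fact. The arguments based on covering numbers cannot
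provide it. They apply to all classes, and Proposition~\ref{prop:nonconvex}
shows that a bound valid for all classes must both lower the scale and depend
on $M_\G/\gamma$. Volume does not detect the exact scale either: a box with one
long side, and all other sides slightly shorter than $2\gamma$, has arbitrarily
large volume and $\gamma$-dimension one.

Theorem~1 of \citet{AK24} is a bound at the same scale. It is stated, in the
arXiv version, for all aggregation rules that commute with shifts. Its proof
requires the rule to commute with thresholding, as the maximum and the median
do. The mean does not, and the classes $\G_1$ and $-\G_2$ in the proof of
Proposition~\ref{prop:nonconvex} show that the statement fails for it. Hence
that theorem does not cover the half-differences $\frac12(g_k-g_l)$ which
matter here.

\section{Structural Results for Convex Classes}
\label{sec:main}

Throughout, $K=4\cdot10^7$. We have not tried to optimize this constant, and
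the comparisons with earlier bounds concern orders of magnitude.

\subsection{Margin Natarajan Dimension}

\begin{theorem}\label{thm:main}
If $\G$ is convex, then for every $\gamma>0$,
\[
\gamma\Ndim(\rho_\G)\leqslant K\cdot\gamma\fat(\SG)
\leqslant K\sum_{k=1}^C\gamma\fat(\G_k).
\]
\end{theorem}

Applied to $\G_0^C$, the theorem replaces $\binom C2$ with $KC$, and the ball
with any convex class. No coupling is needed for a linear dependence on $C$.
When a coupling is present, the first inequality measures its effect.

\begin{corollary}\label{cor:coupling}
Let $\|\cdot\|$ be a norm on a space of functions on $\X$, whose unit ball
$\G_0$ satisfies $\epsilon\fat(\G_0)\leqslant K_0\epsilon^{-q}$ for all
$\epsilon>0$, where $K_0,q>0$. For $p\in[1,\infty]$, let $\G^{(p)}$ be the
class of all $g$ such that $(\|g_k\|)_{1\leqslant k\leqslant C}$ has
$\ell_p$-norm at most $1$. Then
\[
\gamma\Ndim(\rho_{\G^{(p)}})\leqslant KK_0\,C^{\max\{0,\,1-q/p\}}\,\gamma^{-q}.
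\]
\end{corollary}

The exponent of $C$ is the parameter $d_{\G,C}$ of Hypothesis~1 in
\citet{Gue20}, where it ranges up to $2$. For the SVM, $p=q=2$ and it vanishes.
This Hilbertian case can also be obtained directly, by applying the bound of
\citet{BS99} in the joint feature space.

\subsection{Sparse Linear Combinations}

Theorem~\ref{thm:main} follows from a property of real-valued classes. Let
$\T_r$ be the set of signed measures on $\T$ supported on at most $r$ points,
with total variation at most $1$. For $\F\subset\R^\T$, let $\F^{[r]}$ be the
class of functions $\mu\mapsto\int f\,d\mu$ on $\T_r$, with $f\in\F$.

\begin{theorem}\label{thm:sparse}
If $\F$ is convex, then for all $r\geqslant2$ and $\gamma>0$,
\[
\gamma\fat(\F^{[r]})\leqslant K\log_2^3(r)\cdot\gamma\fat(\F).
\]
\end{theorem}

\begin{corollary}\label{cor:weyl}
Let $\F_1,\F_2,\dots$ be convex classes of functions on $\X$, and
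$r\geqslant2$.
\begin{enumerate}
\item If $\gamma=\gamma_1+\dots+\gamma_r$ with all $\gamma_j>0$, then
\[
\gamma\fat(\F_1+\dots+\F_r)\leqslant
K\log_2^3(r)\sum_{j=1}^r\gamma_j\fat(\F_j).
\]
\item Let $(a_{kj})$ be a $C\times J$ matrix. Suppose that any two rows differ
in at most $r$ entries and are at $\ell_1$-distance at most $2$. The class $\G$
of the functions $(\sum_ja_{kj}f_j)_{1\leqslant k\leqslant C}$, $f_j\in\F_j$,
satisfies
\[
\gamma\Ndim(\rho_\G)\leqslant K\log_2^3(r)\sum_{j=1}^J\gamma\fat(\F_j).
\]
\end{enumerate}
\end{corollary}

The first assertion is the analogue of Weyl's inequality for the number of
singular values of a sum that exceed a threshold. The second covers output
codes and taxonomies with linear decoding, and does not involve $C$.

The idea behind Theorem~\ref{thm:sparse} is as follows. Suppose that $n$
measures, carried by $N$ points, are shattered. By convexity, the $2^n$
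shattering functions extend to a continuous image of the $n$-cube inside $\F$.
Subtracting the bias vectors that the $n$ measures annihilate adds $N-n$
parameters. On the boundary, this gives a map from an $(N-1)$-sphere to
$\R^N\setminus\{0\}$ which is not null-homotopic, and which keeps this property
when the coordinates below the margin are erased. On the other hand, for a
given bias vector, the signs that survive the erasure form a family of small VC
dimension. It follows that the map factors, up to homotopy, through a complex
whose dimension exceeds $N-n$ by a small amount. This amount must be at least
$n-1$. Only signs are counted, so neither the range nor a gap between scales
appears.

\section{Sharpness of the Structural Results}
\label{sec:sharp}

The scale in Theorem~\ref{thm:main} cannot be raised. If $\G$ consists of all
functions from $[n]$ into $[-\gamma,\gamma]^C$, then
$\gamma\Ndim(\rho_\G)\geqslant n$, whereas $\epsilon\fat(\SG)=0$ for all
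$\epsilon>\gamma$. The dependence on $C$ is optimal as well.

\begin{proposition}\label{prop:exponent}
In Corollary~\ref{cor:coupling}, take $\X=\mathbb N$ and the $\ell_q$-norm,
$1\leqslant q<\infty$. Then one can take $K_0=1$, and for every positive
integer $P\leqslant C/2$,
\[
\gamma\Ndim(\rho_{\G^{(p)}})\geqslant
P\bigl\lfloor(2P)^{-q/p}(2\gamma)^{-q}\bigr\rfloor .
\]
\end{proposition}

For small $\gamma$, the choices $P=1$ and $P=\lfloor C/2\rfloor$ match
Corollary~\ref{cor:coupling} for every $p$, up to a factor depending only on
$q$. The next two results show that neither convexity nor the choice of the
Natarajan dimension can be given up.

\begin{proposition}\label{prop:nonconvex}
Let $\gamma>0$ and $n\geqslant1$. For each of the following conditions, there
is a finite product class $\G$ which satisfies it and has
$\gamma\Ndim(\rho_\G)\geqslant n$:
\begin{enumerate}
\item $M_\G=2\gamma$ and $\sum_k\gamma\fat(\G_k)\leqslant2$;
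\item $M_\G=2^{n+1}\gamma$ and $\sum_k\epsilon\fat(\G_k)\leqslant2$ for every
$\epsilon>0$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:graph}
For all $C\geqslant3$ and $\gamma>0$, there is a convex class $\G$ with
$\gamma\fat(\SG)\leqslant2$ and
$\gamma\Gdim(\rho_\G)\geqslant\lfloor\log_2(C-1)\rfloor$.
\end{proposition}

Finally, some logarithmic factor is necessary in Theorem~\ref{thm:sparse}.

\begin{proposition}\label{prop:r}
For all $d\geqslant1$, $r\geqslant2$ and $\gamma>0$, there is a convex class
$\F$ with $\gamma\fat(\F)\leqslant d$ and
$\gamma\fat(\F^{[r]})\geqslant d\lfloor\log_2r\rfloor$.
\end{proposition}

\section{Guaranteed Risks}
\label{sec:risk}

Let $L(g)=\mathbb P\{\rho_g(Z)\leqslant0\}$ be the risk of $g$. Given
independent copies $Z_1,\dots,Z_m$ of the random pair $Z$, let
$L_{\gamma,m}(g)=\frac1m\sum_i\ind{\rho_g(Z_i)<\gamma}$. Suprema are assumed to
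be measurable. From now on, we write
\[
\ell(t)=\ln(8+t),\qquad t\geqslant0,
\]
so that $\ell\geqslant2$. Together with the disambiguation technique of
\citet{AHHM21}, Theorem~\ref{thm:main} has the following consequences.

\begin{corollary}\label{cor:risk}
Let $\G$ be convex and $\gamma>0$.
\begin{enumerate}
\item For an absolute constant $K'$, we have
$\gamma\Gdim(\rho_\G)\leqslant K'\ln^2(C)\cdot\gamma\fat(\SG)$.
\item If $d=\max\{1,K\cdot\frac\gamma2\fat(\SG)\}$ is finite, then with
probability at least $1-\delta$,
\[
\sup_{g\in\G}\bigl(L(g)-L_{\gamma,m}(g)\bigr)\leqslant
\ell\Bigl(\frac{2Cm}{d}\Bigr)\sqrt{\frac{12d}{m}}
+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
\end{enumerate}
\end{corollary}

The first assertion makes the structural result for the margin Graph dimension
sensitive to the coupling, a point left open in Section~7.1 of \citet{Gue20}.
In the second, the class enters only through one fat-shattering dimension at
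scale $\gamma/2$, and its range plays no part. We do not claim that the
logarithms in this corollary are optimal.

\section{Conclusions}
\label{sec:conclusions}

For convex classes, passing from the margin Natarajan dimension to
fat-shattering dimensions costs only a constant factor. The dimension is at
most linear in $C$ without any coupling, and an $\ell_p$-coupling lowers the
worst-case exponent to $\max\{0,1-q/p\}$. For general classes, a change of
scale and a dependence on the range are both unavoidable. Two quantitative
questions remain: the best constant in Theorem~\ref{thm:main}, and the exponent
of the logarithm in Theorem~\ref{thm:sparse}, which lies between $1$ and $3$.

\appendix

\section{Technical Lemmas}

\subsection{Families of Sign Vectors}

A family $\Delta\subset\{-1,0,1\}^N$ \emph{shatters} $I\subset[N]$ if every
element of $\{-1,1\}^I$ is the restriction of a member of $\Delta$. Its VC
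dimension is the largest size of a shattered set. A vector $h\in\{-1,1\}^N$
\emph{extends} $\sigma$ if $h_j=\sigma_j$ whenever $\sigma_j\neq0$. For real
$u>0$, setting $t=u/(u+N)$ gives
\begin{equation}\label{eq:binom}
\ln\sum_{j\leqslant u}\binom Nj\leqslant\ln\bigl(t^{-u}(1+t)^N\bigr)
\leqslant u\ln(1+N/u)+u\leqslant2u\,\ell(N/u).
\end{equation}
The next lemma and its proof are those of \citet{AHHM21}. We repeat the
argument to keep track of the ratio $N/d$.

\begin{lemma}\label{lem:dis}
Let $\Delta\subset\{-1,0,1\}^N$ be nonempty, of VC dimension at most $d$, where
$d\geqslant1$. There is $H\subset\{-1,1\}^N$ with
$\ln|H|\leqslant6d\,\ell^2(N/d)$ which contains an extension of every member of
$\Delta$.
\end{lemma}

\begin{proof}
For $\Delta'\subset\Delta$, let $w(\Delta')$ be the number of sets that it
shatters. Fix $j$ and put $\Delta'_\pm=\{\sigma\in\Delta':\sigma_j=\pm1\}$. A
set shattered by $\Delta'_+$ or $\Delta'_-$ omits $j$. If $I$ is shattered by
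both, then $\Delta'$ shatters $I\cup\{j\}$. Hence
$w(\Delta')\geqslant w(\Delta'_+)+w(\Delta'_-)$.

Given $\sigma\in\Delta$, start from $\Delta'=\Delta$ and scan $j=1,\dots,N$. At
step $j$, predict the sign for which $w(\Delta'_\pm)$ is larger, choosing $+$
in case of a tie. If $\sigma_j$ is opposite to the prediction, set
$h_j=\sigma_j$ and replace $\Delta'$ with $\Delta'_{\sigma_j}$. Otherwise, let
$h_j$ be the prediction. Then $h$ extends $\sigma$.

Each replacement at least halves $w(\Delta')$, which stays at least $1$ because
$\sigma\in\Delta'$. By \eqref{eq:binom}, there are at most
$\log_2w(\Delta)\leqslant u$ replacements, where $u=3d\,\ell(N/d)$. Their
positions determine $h$. By \eqref{eq:binom} again, the set $H$ of the vectors
obtained satisfies $\ln|H|\leqslant2u\,\ell(N/u)\leqslant6d\,\ell^2(N/d)$.
\end{proof}

\subsection{A Topological Lemma}

We use three classical facts.
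\begin{enumerate}
\item[(T1)] If $E$ is smooth on an open subset of a Euclidean space, then for
almost every linear form $\omega$, all critical points of $E+\omega$ are
nondegenerate. This is Sard's theorem applied to the gradient.
\item[(T2)] Suppose that all critical points of $E$ are nondegenerate, that $c$
is a regular value, and that $\{E\geqslant c\}$ is compact. Then this set has
the homotopy type of a finite CW complex with one cell for each critical point
in it. The dimension of the cell is the number of positive eigenvalues of the
Hessian \citep[Section~3, applied to $-E$]{Mil63}.
\item[(T3)] Let $N\geqslant2$. Every continuous map from a CW complex of
dimension less than $N-1$ into $\R^N\setminus\{0\}$ is null-homotopic. The
inclusion in $\R^N\setminus\{0\}$ of the boundary of a convex body with $0$ in
its interior is not null-homotopic.
\end{enumerate}

Bounding a homotopy dimension by means of the Hessian is the method of
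\citet{AF59}. For topological methods in learning theory, see \citet{CMW24} and
\citet{FHV26}. The closest relative of the next lemma is the topological
Figiel--Lindenstrauss--Milman inequality, which bounds the $\mathbb Z_2$-index
of the sign complex of $H\subset\{-1,1\}^N$ by $O(\ln(2|H|)\ln(2N))$; see
Section~12.4 of \citet{Zha26} and the references there. We need a variant in
which the family depends on a parameter and $\ln N$ is replaced with
$\ell(N/d)$, so we give a full proof.

\begin{lemma}\label{lem:top}
Let $d\geqslant1$, let $V$ be a linear subspace of $\R^N$, and let $B\subset V$
be compact. For each $v\in V$, let $\Delta_v\subset\{-1,0,1\}^N$ be a nonempty
family of VC dimension at most $d$. Suppose that $\{v:\sigma\in\Delta_v\}$ is
closed for every $\sigma$, and set
\[
\Xi=\bigl\{(v,\xi)\in B\times(\R^N\setminus\{0\}):\sign(\xi)\in\Delta_v\bigr\}.
\]
If $\dim V+6496\,d\,\ell^3(N/d)<N-1$, then the projection $(v,\xi)\mapsto\xi$
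from $\Xi$ to $\R^N\setminus\{0\}$ is null-homotopic.
\end{lemma}

\begin{proof}
Put $\ell_0=\ell(N/d)$, $\lambda=28d\ell_0^2$ and $\theta=d/N$.

\paragraph{Gluing the families.}
Since there are finitely many sign vectors, every $v\in V$ has a bounded open
neighborhood on which $\Delta_{v'}\subset\Delta_v$. The covering dimension of
$V$ is less than $N$. Hence there is a locally finite smooth partition of unity
$(\chi_\alpha)$ on $V$, each member supported in one of these neighborhoods,
such that at most $N$ members are nonzero at any point. Keep only the finitely
many whose support meets $B$. Lemma~\ref{lem:dis} gives sets
$H_\alpha\subset\{-1,1\}^N$ with $\ln|H_\alpha|\leqslant6d\ell_0^2$, such that
every member of $\Delta_v$ has an extension in $H_\alpha$ whenever
$\chi_\alpha(v)>0$. Let $\chi=\sum_\alpha\chi_\alpha$, a compactly supported
function with values in $[0,1]$, and let
\[
W(v,\xi)=N\sum_\alpha\chi_\alpha(v)\sum_{h\in H_\alpha}e^{\langle\xi,h\rangle}.
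\]
By \eqref{eq:binom}, $\ln N\leqslant2d\ell_0\leqslant d\ell_0^2$. Therefore
\begin{equation}\label{eq:Wup}
W(v,\xi)\leqslant\chi(v)\,e^{\lambda/4+\|\xi\|_1}.
\end{equation}
If $v\in B$, then $\chi_\alpha(v)\geqslant1/N$ for some $\alpha$. Keeping only
the term of an extension of $\sign(\xi)$ in $H_\alpha$ gives
\begin{equation}\label{eq:Wlow}
W(v,\xi)\geqslant e^{\|\xi\|_1}\qquad\text{for }(v,\xi)\in\Xi .
\end{equation}

\paragraph{A smooth function and its level sets.}
Let $\nu(\xi)=\sum_j\sqrt{\xi_j^2+\theta^2}$. This function is smooth, convex
and positive, and $\|\xi\|_1\leqslant\nu(\xi)\leqslant\|\xi\|_1+\lambda$. Define
an even function $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''(t)=\frac1{7\ell_0(1+t^2)\sqrt{t^2+\theta^2}} .
\]
Splitting the integral at $t=1$ gives
\[
\int_0^\infty\varphi''\leqslant\frac{\ln(1+2N/d)+1/2}{7\ell_0}
\leqslant\frac{\ell_0+1.2}{7\ell_0}<\frac14 ,
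\]
so $0\leqslant\varphi(t)\leqslant|t|/4$. On $\{\chi>0\}\times\R^N$, set
\[
E(v,\xi)=\ln W(v,\xi)-\sum_{j=1}^N\varphi(\xi_j)-\frac{\nu(\xi)^2}{16\lambda},
\qquad\Omega=\{E>\lambda/4\}.
\]
By \eqref{eq:Wup}, $\xi\neq0$ on $\Omega$. The same inequality gives
$\ln\chi+\nu-\nu^2/(16\lambda)>0$ on $\Omega$, and hence $\nu<16\lambda$ and
$\chi>e^{-4\lambda}$. Thus $\Omega$ is a bounded open subset of $V\times\R^N$,
and $\{E\geqslant c\}$ is compact for every $c>\lambda/4$. By \eqref{eq:Wlow},
\begin{equation}\label{eq:inside}
E(v,\xi)\geqslant\lambda-\frac\lambda4-\frac{(2\lambda)^2}{16\lambda}
=\frac\lambda2\qquad\text{if }(v,\xi)\in\Xi\text{ and }\|\xi\|_1=\lambda .
\end{equation}

\paragraph{The Hessian.}
Fix $(v,\xi)\in\Omega$. The Hessian $\Gamma$ of $\ln W$ with respect to $\xi$
is the covariance matrix of a random vector of $\{-1,1\}^N$. It is therefore
positive semidefinite, with diagonal entries at most $1$. Let $D$ be the
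diagonal matrix with entries $\varphi''(\xi_j)$. Since $\nu^2$ is convex,
$\nabla_\xi^2E\preceq\Gamma-D$.

The set $I=\{j:|\xi_j|\leqslant1\}$ omits at most $16\lambda$ indices. For the
principal submatrices indexed by $I$,
\[
\operatorname{tr}\bigl(D_I^{-1/2}\Gamma_ID_I^{-1/2}\bigr)
\leqslant\sum_{j\in I}\frac1{\varphi''(\xi_j)}
\leqslant14\ell_0\nu(\xi)\leqslant224\ell_0\lambda .
\]
This positive semidefinite matrix thus has at most $224\ell_0\lambda$
eigenvalues greater than or equal to $1$. Consequently, $\nabla_\xi^2E$ is
negative definite on a subspace of $\R^N$ of codimension at most
\[
16\lambda+224\ell_0\lambda\leqslant232\ell_0\lambda=6496\,d\ell_0^3 .
\]
The full Hessian of $E$ therefore has at most $\dim V+6496\,d\ell_0^3<N-1$
positive eigenvalues, at every point of $\Omega$.

\paragraph{The factorization.}
By (T1), choose a linear form $\omega$ with $|\omega|\leqslant\lambda/16$ on
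$\Omega$ such that $E+\omega$ has only nondegenerate critical points. Adding
$\omega$ does not change the Hessian. Choose a regular value
$c\in(5\lambda/16,7\lambda/16)$ of $E+\omega$, and let
$\Omega_c=\Omega\cap\{E+\omega\geqslant c\}$. This is a closed subset of the
compact set $\{E\geqslant c-\lambda/16\}$, and it contains
$\{E\geqslant\lambda/2\}$. By (T2) and (T3), the projection from $\Omega_c$ to
$\R^N\setminus\{0\}$ is null-homotopic.

By \eqref{eq:inside}, the map $(v,\xi)\mapsto(v,\lambda\xi/\|\xi\|_1)$ sends
$\Xi$ into $\Omega_c$. Hence $(v,\xi)\mapsto\lambda\xi/\|\xi\|_1$ is
null-homotopic on $\Xi$. It is homotopic to the projection by rescaling.
\end{proof}

\section{Proofs of the Structural Results}

\subsection{Sparse Linear Combinations}

\begin{lemma}\label{lem:contraction}
Let $F\subset\R^N$ be convex, with $\gamma\fat(F)\leqslant d$ for an integer
$d\geqslant1$. Let $A$ be an $n\times N$ matrix whose rows have $\ell_1$-norm
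at most $1$. If $AF$ $\gamma$-shatters $[n]$, then
$n\leqslant6500\,d\,\ell^3(N/d)$.
\end{lemma}

\begin{proof}
We may assume $n\geqslant2$. Choose $b\in\R^n$ and vectors $f^s\in F$,
$s\in\{-1,1\}^n$, with $s_i((Af^s)_i-b_i)\geqslant\gamma$ for all $i$.

\paragraph{Reductions.}
The matrix $A$ is onto. Indeed, if $y\neq0$ and $s$ extends $\sign(y)$, then
$\langle y,Af^s-Af^{-s}\rangle\geqslant2\gamma\|y\|_1>0$. Hence $V=\ker A$ has
dimension $N-n$, and $A$ has a linear right inverse $R$. Translating $F$ by
$-Rb$ preserves its dimensions, so we assume $b=0$.

Replace $F$ with the convex hull of the $f^s$, which is compact. There is then
$\gamma'\in(0,\gamma)$ with $\gamma'\fat(F)\leqslant d$. Otherwise, one set of
$d+1$ coordinates would be shattered at scales tending to $\gamma$. The
functions and biases involved are bounded, so a convergent subsequence would
show that this set is $\gamma$-shattered.

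\paragraph{A map which is not null-homotopic.}
For $a\in Q=[-1,1]^n$, let
\[
f(a)=\sum_{s\in\{-1,1\}^n}\ \prod_{i=1}^n\frac{1+s_ia_i}2\ f^s .
\]
By convexity, $f(a)\in F$. If $a_i=\pm1$, only vectors $s$ with $s_i=a_i$
contribute, so $a_i(Af(a))_i\geqslant\gamma$. For $t\in[0,1]$ and
$(a,v)\in Q\times V$, put
\[
\Phi_t(a,v)=(1-t)\gamma Ra+tf(a)-v .
\]
Let $B$ be a closed Euclidean ball of $V$ centered at $0$, and let $S$ be the
boundary of $Q\times B$ in $\R^n\times V$. If $B$ is large enough, then
\begin{equation}\label{eq:far}
\|\Phi_t(a,v)\|_\infty\geqslant\gamma
\qquad\text{for all }(a,v)\in S\text{ and }t\in[0,1].
\end{equation}
When $v$ is on the boundary of $B$, this holds because $Ra$ and $f(a)$ are
bounded. When some $a_i=\pm1$, it holds because
$\|\Phi_t\|_\infty\geqslant a_i(A\Phi_t)_i\geqslant\gamma$.

The map $\Phi_0$ is the restriction of a linear isomorphism from
$\R^n\times V$ onto $\R^N$. By (T3) and \eqref{eq:far}, the map
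$\Phi_1:S\to\R^N\setminus\{0\}$ is not null-homotopic.

\paragraph{Erasing the small coordinates.}
Define a continuous map $\xi$ on $S$ by
\[
\xi_j=\sign(\Phi_{1,j})\max\{0,|\Phi_{1,j}|-\gamma'\},\qquad j\in[N].
\]
Since $\gamma'<\gamma$, \eqref{eq:far} gives $\xi\neq0$ and
$\langle\xi,\Phi_1\rangle>0$. The segment from $\Phi_1$ to $\xi$ therefore
avoids $0$, and $\xi:S\to\R^N\setminus\{0\}$ is not null-homotopic.

For $v\in V$, let $\Delta_v$ be the set of $\sigma\in\{-1,0,1\}^N$ for which
some $f\in F$ satisfies $\sigma_j(f_j-v_j)\geqslant\gamma'$ whenever
$\sigma_j\neq0$. This family contains $0$, and its VC dimension is at most
$\gamma'\fat(F)\leqslant d$. The sets $\{v:\sigma\in\Delta_v\}$ are closed
because $F$ is compact. Moreover $\sign(\xi(a,v))\in\Delta_v$, as witnessed by
$f(a)$.

Thus $\xi$ is the composition of the map $(a,v)\mapsto(v,\xi(a,v))$ from $S$ to
$\Xi$ with the projection of Lemma~\ref{lem:top}. That projection is therefore
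not null-homotopic, so $N-n+6496\,d\,\ell^3(N/d)\geqslant N-1$. The bound on
$n$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $d=\gamma\fat(\F)$ be finite. If $d=0$, two functions of $\F$ differ by
less than $2\gamma$ at every point. The same then holds at every measure of
$\T_r$, so $\gamma\fat(\F^{[r]})=0$.

Let $d\geqslant1$, and suppose that $n$ measures are $\gamma$-shattered.
Restrict $\F$ to the union of their supports, which has $N\leqslant rn$ points.
By Lemma~\ref{lem:contraction}, $u=n/d$ satisfies $u\leqslant6500\,\ell^3(ru)$.
Put $t=\log_2r\geqslant1$ and $u_0=Kt^3$. Then
\[
\ell(ru_0)\leqslant\ln(8+2K)+(t-1)\ln2+3\ln t\leqslant18.2\,t ,
\]
and $6500\cdot18.2^3<K$. Hence $u_0>6500\,\ell^3(ru_0)$. The function
$u\mapsto u/\ell^3(ru)$ increases wherever $\ell(ru)>3$, in particular on
$[u_0,\infty)$. Therefore $u<u_0$.
\end{proof}

\subsection{Margin Natarajan Dimension}

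\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\rho_g(x,k)\leqslant\frac12(g_k(x)-g_l(x))$ for $l\neq k$. Hence
\eqref{eq:N} implies
\begin{equation}\label{eq:pairs}
s_i\Bigl(\tfrac12\bigl(g_{y_i}(x_i)-g_{c_i}(x_i)\bigr)-b_i\Bigr)
\geqslant\gamma\qquad\text{for all }i .
\end{equation}
The measures $\frac12(\delta_{(x_i,y_i)}-\delta_{(x_i,c_i)})$ are thus
$\gamma$-shattered by $\SG^{[2]}$. Since $\SG$ is convex, it remains to apply
Theorem~\ref{thm:sparse} with $r=2$, and then \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
Consider a set $\gamma$-shattered by the score functions of $\G^{(p)}$, with
$n_k$ points of category $k$, and fix its biases. Suppose that $n_k>0$ and
$0<\lambda_k<\gamma(n_k/K_0)^{1/q}$. Then $\lambda_k\G_0$ does not
$\gamma$-shatter these $n_k$ points, so some sign pattern on them forces
$\|g_k\|>\lambda_k$. A single $g\in\G^{(p)}$ realizes all these patterns at
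once. Letting each $\lambda_k$ increase to its bound shows that
$(\gamma(n_k/K_0)^{1/q})_k$ has $\ell_p$-norm at most $1$. Its $\ell_q$-norm is
then at most $C^{\max\{0,1/q-1/p\}}$, that is,
\[
\sum_kn_k\leqslant K_0\,C^{\max\{0,1-q/p\}}\gamma^{-q}.
\]
The class $\G^{(p)}$ is convex, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weyl}]
The functions $(x,j)\mapsto\gamma f_j(x)/\gamma_j$, with $f_j\in\F_j$, form a
convex class of $\gamma$-dimension at most $\sum_j\gamma_j\fat(\F_j)$.
Integrating them against $\sum_j(\gamma_j/\gamma)\delta_{(x,j)}$ gives
$\sum_jf_j(x)$. Theorem~\ref{thm:sparse} yields the first assertion. For the
second, apply it to the functions $(x,j)\mapsto f_j(x)$. By \eqref{eq:pairs},
the measures $\frac12\sum_j(a_{y_ij}-a_{c_ij})\delta_{(x_i,j)}$ are
$\gamma$-shattered, and each has at most $r$ atoms and total variation at most
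$1$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
If the unit ball $\epsilon$-shatters $n$ points, the half-difference of two of
its elements has $n$ entries at least $\epsilon$. Hence
$n\leqslant\epsilon^{-q}$.

Form $P$ disjoint pairs $(y,c)$ of categories. Give each pair its own set of
$t=\lfloor(2P)^{-q/p}(2\gamma)^{-q}\rfloor$ descriptions, with zero biases. At
such a description $x$, set $g_y(x)=2\gamma$ or $g_c(x)=2\gamma$ according to
the prescribed sign. Let all other values be zero. Then \eqref{eq:N} holds. At
most $2P$ components are nonzero, each of norm at most
$2\gamma t^{1/q}\leqslant(2P)^{-1/p}$, so $g\in\G^{(p)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
Let $\X=[n]$ and choose distinct numbers $u_s$, $s\in\{-1,1\}^n$. Let $\G_1$
consist of the functions $i\mapsto u_s+\gamma s_i$, and $\G_2$ of the functions
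$i\mapsto u_s-\gamma s_i$. For $k\geqslant3$, let $\G_k$ contain only the
constant $-M_\G$. Using the same $s$ in the first two components gives
$\rho_g(i,1)=-\rho_g(i,2)=\gamma s_i$. Hence
$\gamma\Ndim(\rho_\G)\geqslant n$.

Two distinct functions of $\G_1$ differ by $u_s-u_{s'}+\gamma(s-s')$. Since
$u_s\neq u_{s'}$, this difference cannot be at least $2\gamma$ at one point and
at most $-2\gamma$ at another. Thus $\gamma\fat(\G_1)\leqslant1$, and likewise
for $\G_2$. Taking the $u_s$ in $[0,\gamma]$ gives the first condition. If the
$u_s$ are $0,2\gamma,4\gamma,\dots$, both classes are totally ordered. They
then shatter no pair at any scale, which gives the second condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $n=\lfloor\log_2(C-1)\rfloor$ and $\X=[n]$. Index $2^n$ categories other
than $1$ by the vectors $t\in\{0,1\}^n$. For a probability vector $w$ on
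$\{0,1\}^n$, put $g_1=4\gamma$ and $g_t(i)=4\gamma w_tt_i$. Let the remaining
components be zero. These functions form a convex class $\G$.

The points of a set $\gamma$-shattered by $\SG$ have distinct categories $t$,
and the all-positive pattern requires $w_t\geqslant1/2$ for each of them. So
there are at most two. When $w$ is concentrated at $t$, we have
$\rho_g(i,1)=2\gamma$ if $t_i=0$, and $\rho_g(i,t)=0$ if $t_i=1$. With the
biases $b_i=\gamma$, the points $(i,1)$ show that
$\gamma\Gdim(\rho_\G)\geqslant n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:r}]
By scaling, and by taking a product of $d$ copies on disjoint domains, it
suffices to treat $\gamma=d=1$. Let $n=\lfloor\log_2r\rfloor$,
$\epsilon=4^{-n}/2$ and $\T=[n]\times\{0,1\}^n$. Let $\F$ be the convex hull of
the functions
\[
f^s(i,t)=2s_i\bigl(1-\epsilon+\epsilon2^n\ind{t=s}\bigr),\qquad s\in\{0,1\}^n.
\]
The average of $f^s(i,\cdot)$ is $2s_i$. Hence the uniform measures on the $n$
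sets $\{i\}\times\{0,1\}^n$ are $1$-shattered by $\F^{[r]}$.

Suppose that $\F$ $1$-shatters two points $(i,t)$ and $(j,t')$. All values lie
in $[0,2+2^{-n}]$. A positive sign therefore requires a value at least $2$, and
a negative sign a value at most $2^{-n}$. Let $f=\sum_sw_sf^s$ realize the
positive sign at $(i,t)$. Then $1\leqslant1-\epsilon+\epsilon2^nw_t$, so
$w_t\geqslant2^{-n}$.

If $t_j=1$, then $f(j,t')\geqslant2(1-\epsilon)2^{-n}>2^{-n}$, which excludes
the pattern $(+,-)$. If $t_j=0$, then
$f(j,t')\leqslant(1-2^{-n})(2+2^{-n})<2$, which excludes $(+,+)$. Both cases
contradict the shattering.
\end{proof}

\section{Proof of the Guaranteed Risk}

\begin{lemma}\label{lem:patterns}
Let $d\geqslant\max\{1,\gamma\Ndim(\rho_\G)\}$, let $b:\Z\to\R_+$, and let
$z_i=(x_i,y_i)\in\Z$ for $i\in[n]$. There is $\mathcal E\subset\{0,1\}^n$ with
$\ln|\mathcal E|\leqslant6d\,\ell^2(Cn/d)$ such that, for every $g\in\G$, some
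$e\in\mathcal E$ satisfies
\[
\rho_g(z_i)\geqslant\gamma+b(z_i)\ \Longrightarrow\ e_i=0,\qquad
\max_{c\neq y_i}\rho_g(x_i,c)\geqslant\gamma-b(z_i)\ \Longrightarrow\ e_i=1 .
\]
\end{lemma}

\begin{proof}
Associate with $g$ a sign vector indexed by the pairs $(i,c)$, $c\neq y_i$. Its
entry is $1$ if $\rho_g(z_i)\geqslant\gamma+b(z_i)$, $-1$ if
$\rho_g(x_i,c)\geqslant\gamma-b(z_i)$, and $0$ otherwise. The first two cases
exclude each other because $\rho_g(z_i)+\rho_g(x_i,c)\leqslant0$. The first
case depends on the pair only through $z_i$. A shattered set of pairs thus
involves distinct points $z_i$, and these are $\gamma$-N-shattered. Hence the
family has VC dimension at most $d$. Apply Lemma~\ref{lem:dis}, and for each
$h\in H$, set $e_i=1$ if and only if $h_{(i,c)}=-1$ for some $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
For the first assertion, we may assume that $d=\gamma\Ndim(\rho_\G)$ is finite.
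The two notions of shattering agree on singletons, so we may also assume
$d\geqslant1$. For $n$ points shattered in the Graph sense, the set
$\mathcal E$ of Lemma~\ref{lem:patterns} is all of $\{0,1\}^n$. Hence $u=n/d$
satisfies
\[
u\leqslant9\,\ell^2(Cu)\leqslant18\ln^2C+18\,\ell^2(u),
\]
which implies $u=O(\ln^2C)$. Theorem~\ref{thm:main} completes the proof.

For the second assertion, let $Z_{m+1},\dots,Z_{2m}$ be a ghost sample. The
expectation of the supremum is at most
\[
\mathbb E\sup_{g\in\G}\frac1m\sum_{i=1}^m
\Bigl(\ind{\rho_g(Z_{m+i})\leqslant0}-\ind{\rho_g(Z_i)<\gamma}\Bigr).
\]
By Theorem~\ref{thm:main}, Lemma~\ref{lem:patterns} applies to the double
sample with the value of $d$ in the statement, at scale $\gamma/2$ and with
$b=\gamma/2$. If $\rho_g(x,y)\leqslant0$, then $\rho_g(x,c)\geqslant0$ for some
$c\neq y$. The vector $e$ associated with $g$ therefore satisfies
\[
\ind{\rho_g(Z_i)\leqslant0}\leqslant e_i\leqslant\ind{\rho_g(Z_i)<\gamma},
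\qquad i\in[2m].
\]
Exchange $Z_i$ and $Z_{m+i}$ according to independent Rademacher variables
$\sigma_i$. This leaves the expectation unchanged. Conditionally on the double
sample, it is then at most
\[
\mathbb E_\sigma\max_{e\in\mathcal E}\frac1m\sum_{i=1}^m\sigma_i(e_{m+i}-e_i)
\leqslant\sqrt{\frac{2\ln|\mathcal E|}m}
\leqslant\ell\Bigl(\frac{2Cm}d\Bigr)\sqrt{\frac{12d}m},
\]
by Massart's finite class lemma. Changing one example changes the supremum in
the statement by at most $1/m$, so McDiarmid's inequality gives the result.
\end{proof}

\end{document}
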